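# Singular Value Thresholding with Two Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular value thresholding (SVT) can be computed without the singular value decomposition (SVD), by matrix Newton iterations that converge quadratically. We ask whether this remains possible when half of the rows have threshold $1$ and the other half have threshold $\rho$. The answer is negative for every $\rho>1$: no iteration made of matrix additions, multiplications, inversions and transpositions converges faster than linearly, uniformly in the dimension. For large $\rho$, a single thresholding approximately solves an arbitrary bounded semidefinite program. We deduce that the operator has no finite formula in terms of SVDs, that computing it is P-hard, and that dimension-independent algorithms of the above kind need $\Omega(\rho^{1/10})$ operations.

## 1 Introduction

The SVT operator $\mathcal D_\tau$ of [7] lowers each singular value of a matrix by $\tau$, stopping at zero. Cai and Osher [8] evaluate it by two matrix Newton iterations. Away from the threshold these converge quadratically, at a rate independent of the dimension. Since the iterations never use singular vectors, one may hope that they extend to thresholding operators for which the SVD offers no formula. We study the smallest such extension. For $Y\in\mathbb R^{2n\times n}$ and $\rho\ge1$, define

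$$\mathcal D_T(Y)=\arg\min_X\ \tfrac12\|X-Y\|_F^2+\|TX\|_*,\qquad T=\begin{bmatrix}I_n&\\&\rho I_n\end{bmatrix}.\tag{1}$$

Any pair of positive thresholds reduces to this case by scaling and reordering rows, and $\rho=1$ gives the ordinary SVT. Our question is whether $\mathcal D_T$ has an iteration like that of [8].

The operator (1) is a basic case of several familiar problems.

- Nuclear norm penalized regression [22] minimizes $\frac12\|AC-Y\|_F^2+\|C\|_*$. With $A=T^{-1}$ and $X=AC$, this is (1). The design matrix has only two distinct singular values.
- Weighted nuclear norms compensate for nonuniform sampling in matrix completion [19]. Formula (1) is their proximal operator when there are two classes of rows.
- The Wasserstein projection of a Gaussian in the convex order [2] amounts to projecting a covariance factor onto $\{P:PP^T\preceq T^2\}$. This is the dual of (1).

The usual way to compute (1) is the accelerated proximal gradient method [17]. It reaches relative error $\epsilon$ with $O(\rho\log(\rho/\epsilon))$ ordinary SVTs, whereas one SVT costs only $O(\log\log(1/\epsilon))$ matrix operations. We show that a gap of this kind is unavoidable. Our results are as follows.

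1. For every $\rho>1$, error $\epsilon$ requires $\Omega_\rho(\log(1/\epsilon))$ matrix operations, even for well-conditioned inputs whose singular values are far above both thresholds (Theorem 1).
2. One evaluation of $\mathcal D_T$ solves a bounded semidefinite program to accuracy $\epsilon$, with $\rho$ polynomial in its size and in $1/\epsilon$ (Theorem 2). Hence $\mathcal D_T$ has no SVD formula and is P-hard (Corollaries 1 and 2).
3. Relative error $\rho^{-4}$ requires $\Omega(\rho^{1/10})$ matrix operations, if the intermediate matrices are bounded independently of the dimension (Theorem 3). No complexity assumption is involved.

It has been remarked that the regression problem has no explicit solution, although its rank-penalized counterpart is solved by an SVD [9]. Deng, Li and Zhang [10] reduce weighted spectral problems to singular values under simultaneous diagonalization, and show that this reduction can fail otherwise. Shu [21] proved NP-hardness of the nonconvex unbalanced Procrustes problem, in which $W^TW=I$ replaces the convex constraint in (2) below. We know of no earlier lower bound for (1).

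Several of our tools are borrowed. We track commutator ranks as in the theories of displacement rank [14] and of rational operators on free groups [12]. Equation (4) is a generalized Lyapunov equation, for which low-rank approximations are studied in [5]. Encoding many matrices in a few follows the idea of [13], and the use of Galois groups against closed forms follows [3].

Section 2 defines the class of algorithms and proves Theorem 1. Section 3 gives the reduction from semidefinite programming and its consequences. Section 4 discusses what remains open.

## 2 Algorithms

We first pass to the dual problem. We then recall what can be done with one threshold, and show what fails with two.

### 2.1 Primal-dual reformulation of $\mathcal D_T(Y)$

The function $\|TX\|_*$ is the support function of $\{TW:\|W\|_2\le1\}$. Moreau's decomposition therefore gives

$$Y=\mathcal D_T(Y)+\mathcal P_T(Y),\qquad \mathcal P_T(Y)=T\cdot\arg\min_{\|W\|_2\le1}\|TW-Y\|_F.\tag{2}$$

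Both operators are nonexpansive in the Frobenius norm. The following lemma produces inputs with a known projection.

**Lemma 1** *If $W^TW=I$ and $\Lambda\succeq0$, then $\mathcal P_T(TW+T^{-1}W\Lambda)=TW$.*

*Proof.* For $\|W'\|_2\le1$, we have $\langle T^{-1}W\Lambda,TW'-TW\rangle=\operatorname{tr}(\Lambda W^TW')-\operatorname{tr}\Lambda\le0$. This inequality characterizes the projection. □

### 2.2 Algorithms for one threshold

A *program* starts from $Y$ and any number of constants $K\otimes I_n$, where the $K$ are real matrices. Each *operation* forms $A+B$, $AB$, $A^{-1}$ or $A^T$ from available matrices. The program and its constants may depend on $Y$ in any way. Thus adaptive scalings, line searches and larger block matrices are all allowed. A program is *$M$-bounded* if all its matrices have 2-norm at most $M$. We always take $M\ge2$ and accuracies at most $1/4$.

The Newton iterations of [8] are programs. With the standard scaling (see [6, 16]) they need no spectral gap. We include the argument for later use.

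**Lemma 2** *If $\|A\|_2,\tau\le M$, then $\mathcal D_\tau(A)$ can be computed with 2-norm error $\xi$ in $O(\log\log(M/\xi))$ operations. The matrices involved are bounded in terms of $M$ and $\xi$ alone.*

*Proof.* Let $B$ be symmetric with spectrum in $[\xi^2,9M^2]$. Suppose that $X$ is a function of $B$ and that $XB^{-1/2}$ has spectrum in $[e^{-\ell},e^\ell]$. Then $(X+X^{-1}B)/(2\sqrt{\cosh\ell})$ has the same property with $\ell$ replaced by $\frac12\log\cosh\ell\le\min\{\ell/2,\ell^2/4\}$. Starting from $I$, we obtain $B^{1/2}$ with relative error $\xi/M$ in $O(\log\log(M/\xi))$ steps.

Compute in this way $Z\approx(A^TA+\xi^2I)^{1/2}$ and $S\approx((Z-\tau I)^2+\xi^2I)^{1/2}$, and return $A-\frac12AZ^{-1}(Z+\tau I-S)$. For a singular value $\sigma$ of $A$, the corresponding eigenvalues satisfy $z=\sigma+O(\xi)$, $z\ge\sigma/2$ and $\frac12(z+\tau-s)=\min\{z,\tau\}+O(\xi)$. The error is therefore $O(\xi)$, and we rescale $\xi$. □

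Exact SVTs consequently add little to the power of a program.

**Lemma 3** *Consider an $M$-bounded program with $b$ steps, in which $A\mapsto\mathcal D_\tau(A)$ with $\tau\le M$ is also allowed as a step. It can be simulated with 2-norm error $\epsilon$ by $O(b\log(b\log(M/\epsilon)))$ ordinary operations, on matrices bounded in terms of $b,M,\epsilon$.*

*Proof.* Put $H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. The upper right block of $|H-\tau I|$ is $\mathcal D_\tau(A)-A$. Kato's inequality [15] states that

$$\big\||S|-|S'|\big\|_2\le\frac2\pi\|S-S'\|_2\Big(2+\log\frac{\|S\|_2+\|S'\|_2}{\|S-S'\|_2}\Big).$$

Replace each SVT using Lemma 2, with $\xi=e^{-\ell}$ and $\ell\ge\log(2M)$. If all previous errors are at most $x\in[\xi,1/(2M)]$, the next error is at most $CM^2\ell x$, with $C$ absolute. Taking $\ell=C'(b\log(M/\epsilon))^2$ makes $(CM^2\ell)^b\xi\le\min\{\epsilon,1/(2M)\}$. □

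### 2.3 Algorithms for two thresholds

Fix an orthogonal projection $\Pi$ on $\mathbb R^n$. Define the *coupling rank* of a block matrix by

$$c(A)=\operatorname{rank}(\Pi A-A\Pi),$$

where $\Pi$ is repeated along the block diagonal as needed. Constants have coupling rank zero, and

$$c(A+B),\ c(AB)\le c(A)+c(B),\qquad c(A^{-1})=c(A^T)=c(A).\tag{3}$$

So each operation at most doubles the largest coupling rank. We will join two independent problems by a rank-one perturbation, and show that the exact solution couples them with full rank. The growth comes from a binary tree.

Take a complete binary tree with levels $0,\dots,k-1$. Give each node $x$ three coordinates $(x,1),(x,2),(x,3)$. Let $A_0$ be block diagonal, with the block

$$\begin{bmatrix}a&s&0\\s&a&s\\0&s&a\end{bmatrix}$$

at every node. For each internal node $x$, let the permutation $J_0$ exchange $(x,2)$ and $(x,3)$ with the first coordinates of the left and right child, respectively. It fixes all other coordinates. Let $v$ be the first coordinate vector of the root.

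**Lemma 4** *Let $0<s\le a/4$ and $0<\nu\le a/2$. There is $\gamma\in(0,1]$, independent of $k$, such that*

$$A_0X_0+X_0A_0-\nu J_0X_0J_0=vv^T\tag{4}$$

*has a symmetric solution with $\|X_0\|_F\le2/a$ and $X_0\succeq\gamma^kI$.*

*Proof.* The inverse of $X\mapsto A_0X+XA_0$ is $\mathcal R(Z)=\int_0^\infty e^{-uA_0}Ze^{-uA_0}\,du$. It preserves the semidefinite order, and $\|\mathcal R(Z)\|_F\le\|Z\|_F/a$. Hence (4) is solved by

$$X_0=\sum_{j\ge0}X^{(j)},\qquad X^{(0)}=\mathcal R(vv^T),\qquad X^{(j+1)}=\nu\mathcal R(J_0X^{(j)}J_0).$$

All terms are positive semidefinite, and $\|X_0\|_F\le2/a$.

The first coordinate vector is cyclic for the $3\times3$ block. Thus, for some $\mu=\mu(a,s)>0$, the matrix $\mathcal R(e_{x,1}e_{x,1}^T)$ dominates $\mu$ times the projection onto node $x$. Let $\Pi_j$ be the projection onto level $j$. Then $J_0\Pi_jJ_0$ dominates the sum of $e_{x,1}e_{x,1}^T$ over level $j+1$. By induction, $X^{(j)}\succeq\mu(\nu\mu)^j\Pi_j$ for $j<k$. Take $\gamma=\min\{1,\mu,\nu\mu\}$. □

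We now realize (4) in the derivative of $\mathcal P_T$.

**Theorem 1** *For every $\rho>1$ there is $\beta>0$ with the following property. For each $k\ge1$ and $n=6(2^k-1)$, there is $Y\in\mathbb R^{2n\times n}$, with all singular values in $[2\rho,6\rho]$, such that the output $F$ of any program with at most $k$ operations satisfies*

$$\|F-\mathcal D_T(Y)\|_2\ge\beta^k.$$

*Proof.* All constants in this proof depend only on $\rho$. Put $\tau_1=1$, $\tau_2=\rho$, $\omega=\rho^2-1$, $\lambda_i=4\rho+\tau_i^2$ and $a=\lambda_1\lambda_2(\lambda_1+\omega/2)$. Write $\mathbb R^n$ as two copies of the tree space, and let $\Pi$ project onto the first. For small $s>0$, set

$$A=A_0\oplus A_0,\quad J=J_0\oplus(-J_0),\quad \Lambda=4\rho I+sJ,\quad \Lambda_i=\Lambda+\tau_i^2I,\quad S=(\Lambda_1\Lambda_2)^{1/2}.$$

Since $J^2=I$, we have $S^2=\alpha_0I+\alpha_1J$ with $\alpha_0=\lambda_1\lambda_2+s^2$ and $\alpha_1=s(\lambda_1+\lambda_2)$. Put $\nu=2s\alpha_1$, and define $N_1,N_2$ by

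$$\omega SN_1S=A-\alpha_0\lambda_1I-(\alpha_0s+\alpha_1\lambda_1)J,\qquad N_2=I-N_1.$$

This is where $\rho>1$ is used. As $s\to0$, both $N_i$ tend to $I/2$, uniformly in $k$. Let $W_i=N_i^{1/2}$, and let $Y_0$ have blocks $\tau_i^{-1}W_i\Lambda_i$. Its singular values tend uniformly to $((\lambda_1^2+\lambda_2^2/\rho^2)/2)^{1/2}\in[2.8\rho,5\rho]$.

Fix $s$ so small that Lemma 4 applies, $\Lambda\succeq I$, $N_i\succeq I/4$, and the singular values of $Y_0$ lie in $[2.5\rho,5.5\rho]$. All matrices defined so far have coupling rank zero.

Consider the linear map

$$\mathcal L(X)=\sum_{i=1}^2\big(N_iX\Lambda_i^{-1}+\Lambda_i^{-1}XN_i\big).$$

Using $\Lambda_1^{-1}-\Lambda_2^{-1}=\omega S^{-2}$, we find

$$\begin{aligned}S\,\mathcal L(SX'S)\,S&=S^2X'\Lambda_1+\Lambda_1X'S^2+\omega(SN_1SX'+X'SN_1S)\\&=AX'+X'A+\nu JX'J.\end{aligned}$$

Take $X'=\begin{bmatrix}0&X_0\\X_0&0\end{bmatrix}$ and $X=SX'S$. The opposite signs in $J$ turn each off-diagonal block of the last expression into the left side of (4). Therefore

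$$\mathcal L(X)=Z+Z^T,\qquad Z=S^{-1}\begin{bmatrix}0&vv^T\\0&0\end{bmatrix}S^{-1}.\tag{5}$$

Let $E_1=W_1^{-1}Z\Lambda_1$ and $E_2=0$. For small $t>0$, let $Y$ have blocks $\tau_i^{-1}(W_i\Lambda_i+tE_i)$. Then $c(Y)=1$, and the singular values of $Y$ lie in $[2\rho,6\rho]$. Let $W(t)$ have blocks

$$(W_i\Lambda_i+tE_i)(\Lambda_i+tX)^{-1}=W_i+t(E_i-W_iX)\Lambda_i^{-1}+O(t^2).$$

The remainders are in the Frobenius norm. They are uniform in $k$, because $\|X\|_F$ and $\|E_1\|_F$ are bounded. By construction and by (5),

$$Y=TW(t)+T^{-1}W(t)(\Lambda+tX),\qquad W(t)^TW(t)=I+O(t^2).$$

Replacing $W(t)$ by its polar factor changes $W(t)$, and the right side of the first identity, by $O(t^2)$. Lemma 1 and nonexpansiveness then give $\mathcal P_T(Y)=TW(t)+O(t^2)$.

Now take the lower $n\times n$ block of $\mathcal D_T(Y)$. Its upper right quarter equals that of $t\rho W_2SX'S\Lambda_2^{-1}$, up to $O(t^2)$. By Lemma 4, the smallest singular value of this quarter is at least $c_1t\gamma^k-c_2t^2$. With $t=c_3\gamma^k$ and $c_3$ small, this is at least $\beta^k$ for a suitable $\beta>0$. By (3), the same quarter of $F$ has rank at most $2^k<n/2$, so it is singular. □

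An iteration with $q$ operations per step thus has worst-case error at least $\beta^{qj+O(1)}$ after $j$ steps. For $\rho=1$, Lemma 2 gives a doubly exponentially small error on inputs with such singular values. So *superlinear convergence, uniformly in the dimension, is possible exactly when the two thresholds coincide*.

Exact SVTs hardly help. By Lemma 3, a $(1/\epsilon)$-bounded program that uses them still needs $\Omega_\rho(\log(1/\epsilon)/\log\log(1/\epsilon))$ steps. For fixed $\rho$, the proximal gradient method is optimal up to this doubly logarithmic factor.

## 3 Semidefinite Programs

In this section $\rho$ is large. We first show that one thresholding fits a semidefinite matrix to six prescribed compressions. We then show that six compressions can express any linear constraints.

### 3.1 Algorithm for six constraints

Let $V\in\mathbb R^{n\times h}$ have block rows $V_1,\dots,V_6$, and suppose that $EV=I_h$ for $E=[I_h\ \ 0]$. Let $B=\operatorname{diag}(B_1,\dots,B_6)$ and $C\in\mathbb R^{h\times h}$ be symmetric. Define

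$$\operatorname{res}(H)^2=\sum_{i=1}^6\|V_iHV_i^T-B_i\|_F^2.$$

Near a matrix with orthonormal columns, the 2-norm ball looks like the cone of matrices with semidefinite symmetric part. Mixing the two thresholds gives six widely separated weights on this cone. These make the blocks above the diagonal almost free, so that only the diagonal blocks are fitted. Write $\operatorname{sym}A=(A+A^T)/2$.

**Algorithm 1:** Semidefinite fitting by one thresholding.

**Input:** $V,B,C$, a number $0<\delta\le1/2$, and $\rho\ge\delta^{-10}$.

**Output:** $\hat H$.

1. Set $\Theta=\operatorname{diag}(I,\delta^2I,\dots,\delta^{10}I)$, partitioned like $B$, and $\eta=\delta^7/\rho$.
2. Set $\Sigma=(I-\Theta^2)/(1-\rho^{-2})$, $W_0=\begin{bmatrix}(I-\Sigma)^{1/2}\\\Sigma^{1/2}\end{bmatrix}$ and $U=T^{-1}W_0\Theta^{-1}$.
3. Set $\Gamma=I-VE$, $Q=\Gamma^T\Gamma+E^TCE$ and $Z=U(B-\frac12\Theta^{1/2}Q\Theta^{-1/2})$.
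4. Set $Y=TW_0-\eta Z$, and compute $\hat F=(TW_0-Y+\mathcal D_T(Y))/\eta$.
5. Set $\hat G=\operatorname{sym}(\Theta^{1/2}U^T\hat F\Theta^{-1/2})$, and return $\hat H=E\hat GE^T$.

**Lemma 5** *Suppose that $V,B,C$ have 2-norm at most $\kappa\ge2$. Then $\hat H\succeq0$, and for every $0\preceq H\preceq2I$,*

$$\kappa^{-O(1)}\operatorname{res}(\hat H)^2+\langle C,\hat H\rangle\le\operatorname{res}(H)^2+\langle C,H\rangle+\kappa^{O(1)}\delta^2n.$$

*Proof.* The symbol $\lesssim$ hides factors $\kappa^{O(1)}$. Step 2 gives $W_0^TW_0=U^TU=I$. For $F\in\mathbb R^{2n\times n}$, put $\mathcal G(F)=\Theta^{1/2}U^TF\Theta^{-1/2}$ and $W=W_0-\eta T^{-1}F$. Then

$$I-W^TW=2\eta\,\Theta^{1/2}\operatorname{sym}\mathcal G(F)\,\Theta^{1/2}-\eta^2F^TT^{-2}F.\tag{6}$$

Up to an additive constant, $\|TW-Y\|_F^2/\eta^2=\|F-Z\|_F^2$ equals

$$\Phi(F)=\|F-UB\|_F^2+\langle Q,\mathcal G(F)\rangle.$$

By (2), $\hat F$ minimizes $\Phi$ subject to $\|W\|_2\le1$. By (6), $\hat G\succeq0$. We have $\Phi(\hat F)=\varphi+\langle C,\hat H\rangle$, where

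$$\varphi=\|\hat F-UB\|_F^2+\operatorname{tr}(\Gamma\hat G\Gamma^T).$$

We first bound $\Phi(\hat F)$ from above. Let $G=VHV^T$. Let $G^\triangle$ be block upper triangular, with blocks $G_{ii}$ on the diagonal and $2G_{ij}$ above it. Take $F=U\Theta^{-1/2}G^\triangle\Theta^{1/2}$. Block $(i,j)$ of $U^TF$ is $\delta^{j-i}G^\triangle_{ij}$, so $\|F\|_2\lesssim1$. Since $\operatorname{sym}\mathcal G(F)=G$ and $\Gamma V=0$,

$$\Phi(F)\le\operatorname{res}(H)^2+2\delta^2\|G\|_F^2+\langle C,H\rangle.$$

By (6), $W/(1+\eta^2\|F\|_2^2)$ is feasible. This rescaling changes $F$ by $\lesssim\rho\eta=\delta^7$ in the 2-norm. As $\|Z\|_2\lesssim\delta^{-5}$, it changes $\Phi$ by $\lesssim\delta^2n$. Hence $\Phi(\hat F)$ is at most the right side of the claimed inequality.

It remains to prove $\operatorname{res}(\hat H)\lesssim\sqrt\varphi$. The diagonal blocks of $\mathcal G(\hat F)$ and $U^T\hat F$ agree, so $\sum_i\|\hat G_{ii}-B_i\|_F^2\le\varphi$. Also $\hat G\preceq6\operatorname{diag}(\hat G_{ii})$. By Weyl's monotonicity theorem, the positive part $G''=(\hat G-6\kappa I)_+$ satisfies $\|G''\|_F\le6\sqrt\varphi$. The remainder $G'=\hat G-G''$ satisfies $(G')^2\preceq6\kappa\hat G$, so $\|\Gamma G'\|_F^2\le6\kappa\varphi$. Therefore $\|\Gamma\hat G\|_F\lesssim\sqrt\varphi$. Taking diagonal blocks in

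$$\hat G-V\hat HV^T=\Gamma\hat G+VE\hat G\Gamma^T$$

completes the proof. □

### 3.2 Algorithm for general constraints

Let $\mathcal A(X)=\sum_{j=1}^rL_jXR_j^T$, where all matrices are $p\times p$ and $\|L_j\|_2,\|R_j\|_2\le1$. Given $D\in\mathbb R^{p\times p}$, measure infeasibility by

$$e(X)=\|\mathcal A(X)-D\|_F+\min_{\|X'\|_2\le1}\|X-X'\|_F.$$

**Theorem 2** *Let $\|D\|_2\le r$, $\|C\|_2\le1$, $0<\delta\le1/2$ and $\rho\ge\delta^{-10}$. One evaluation of $\mathcal D_T$, with $n=(9r+3)p$, yields a matrix $\hat X$ such that*

$$\kappa^{-1}e(\hat X)^2+\langle C,\hat X\rangle\le2\|\mathcal A(X)-D\|_F^2+\langle C,X\rangle+\kappa\delta^2p\tag{7}$$

*for all $\|X\|_2\le1$. Here $\kappa=(2r)^{O(1)}$.*

*Proof.* Let $K$ be an unknown matrix of order $2rp$. Let $N$ be its upper right block of order $rp$, and $X$ the leading $p\times p$ block of $N$. Put $\Delta=I_2\otimes\operatorname{diag}(1,\dots,r)\otimes I_p$, and let $\mathbf 1\in\mathbb R^r$ be the vector of ones. Consider the four equations

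$$\begin{gathered}K+K^T=0,\qquad \Delta K+K^T\Delta=0,\\ (\mathbf 1^T\otimes I_p)\,N\,((I_r-e_1\mathbf 1^T)\otimes I_p)=0,\qquad [L_1\cdots L_r]\,N\,[R_1\cdots R_r]^T=D.\end{gathered}\tag{8}$$

The first two give $\Delta K=K\Delta$, so $N$ is block diagonal. The third then gives $N=I_r\otimes X$, and the fourth gives $\mathcal A(X)=D$. If the equations hold only approximately in the Frobenius norm, each deduction loses at most a factor $(2r)^{O(1)}$.

Each equation in (8) can be written as $P_iKQ_i^T+Q_iK^TP_i^T=C_i$, with $i=3,\dots,6$. For an equation $LNR^T=D'$, use

$$P_i=\begin{bmatrix}L&0\\0&0\end{bmatrix},\qquad Q_i=\begin{bmatrix}0&0\\0&R\end{bmatrix},\qquad C_i=\begin{bmatrix}0&D'\\D'^T&0\end{bmatrix}.$$

Apply Algorithm 1 with $V_1=[I\ \ 0]$, $V_2=[0\ \ I]$, $B_1=B_2=I_{2rp}$, and

$$V_i=[P_i\ \ Q_i],\qquad B_i=P_iP_i^T+Q_iQ_i^T+C_i\qquad(i\ge3).$$

Read $K$ as the upper right block of $H$, and take the symmetric cost matrix that represents $\langle C,X\rangle$. Let $\hat K,\hat X$ be the corresponding blocks of $\hat H$.

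The matrix $\begin{bmatrix}I&\hat K\\\hat K^T&I\end{bmatrix}$ is within $\operatorname{res}(\hat H)$ of $\hat H\succeq0$. Its eigenvalues are $1\pm\sigma_i(\hat K)$. So $\hat K$, and hence $\hat X$, is within $\operatorname{res}(\hat H)$ of the unit ball. Moreover, $\hat K$ satisfies (8) up to $(2r)^{O(1)}\operatorname{res}(\hat H)$. Thus $e(\hat X)\le(2r)^{O(1)}\operatorname{res}(\hat H)$.

Conversely, given $\|X\|_2\le1$, take

$$N=I_r\otimes X,\qquad K=\begin{bmatrix}0&N\\-N^T&0\end{bmatrix},\qquad H=\begin{bmatrix}I&K\\K^T&I\end{bmatrix}.$$

Then $0\preceq H\preceq2I$ and $\operatorname{res}(H)^2=2\|\mathcal A(X)-D\|_F^2$. Lemma 5 gives (7). □

Consider now a feasible semidefinite program whose variable is bounded by $0\preceq S\preceq2RI$. Substitute $S=R(I+X)$, and include $X=X^T$ among the equations. Every linear map of $X$ into vectors has the form $\sum_jL_jXe_j$. After scaling and padding with zeros, the program therefore becomes

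$$\min\ \langle C_0,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=D,\ \ \|X\|_2\le1,$$

with $\|C_0\|_2\le1$ and with $p,r$ polynomial in the original size. Apply (7) with $C=\delta C_0$ and an optimal $X$. Since $\langle C_0,X-\hat X\rangle\le2p+\sqrt p\,e(\hat X)$, we obtain

$$\langle C_0,\hat X\rangle\le\mathrm{opt}+\kappa\delta p,\qquad e(\hat X)\le3\kappa\sqrt{\delta p}.\tag{9}$$

This has two consequences for algorithms that work on individual entries, and so are not covered by Section 2.

**Corollary 1** *For each $k\ge3$ there are an integer $\rho$ and a matrix $Y$ of size $k^{O(1)}$, with entries constructible by square roots, such that the following holds. Some entry of $\mathcal D_T(Y)$ cannot be obtained from $\mathbb Q$ by arithmetic, radicals, and roots of polynomials of degree less than $2^k$. In particular, no finite procedure made of arithmetic, radicals, and SVDs or eigendecompositions of polynomial size computes $\mathcal D_T$.*

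*Proof.* Maximize $x_0$ subject to $x_k\le1+x_0$ and $\begin{bmatrix}1&x_j\\x_j&x_{j+1}\end{bmatrix}\succeq0$ for $0\le j<k$. The optimum is the positive root $\alpha$ of $x^d-x-1$, where $d=2^k$. Bounding the blocks by $4I$ does not change it. This polynomial has Galois group $S_d$ over $\mathbb Q$ [18].

Let $v(\delta)$ be the value of $x_0$ returned by the reduction with $\rho=\delta^{-10}$. By (9) and compactness, $v(\delta)\to\alpha$ as $\delta\to0$. The function $v$ is semialgebraic over $\mathbb Q$. For small $\delta>0$, it is thus a Puiseux series with constant term $\alpha$, and a root of an irreducible polynomial $f$ over $\mathbb Q(\delta)$.

Let $\mathfrak G$ be the Galois group of $f$. At a suitable place over $\delta=0$, the splitting field of $f$ has a residue field containing $\alpha$. This residue field is Galois over $\mathbb Q$, and its group is a quotient of the decomposition group. Hence the simple group $A_d$ is a subquotient of $\mathfrak G$. By Hilbert's irreducibility theorem [20], there are arbitrarily large integers $1/\delta$ at which $f$ stays irreducible with group $\mathfrak G$.

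A number obtained by the permitted operations lies in a Galois extension whose nonabelian composition factors are subquotients of $S_{d-1}$. Such a group cannot have $A_d$ as a subquotient, since $|A_d|>(d-1)!$. So $v(\delta)$ is not obtainable. It is an affine function of the entries of $\mathcal D_T(Y)$ with constructible coefficients, so one of these entries is not obtainable either. □

**Corollary 2** *Computing $\mathcal D_T(Y)$ to polynomially many bits, for rational $Y$ and $\rho$ given in binary, is P-hard under NC reductions.*

*Proof.* As for linear programming [11], we encode a P-complete problem by inequalities. For a circuit with $g$ NAND gates, use variables in $[0,1]$ and fix the inputs. At each gate impose $z\ge1-x$, $z\ge1-y$ and $z\le2-x-y$. If all constraints hold within $\epsilon$, the error in $z$ is at most $\epsilon$ plus the errors in $x$ and $y$. The output is therefore correct within $3^g\epsilon$.

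With slack variables this is a bounded diagonal semidefinite program. By (9), a $\delta$ with polynomially many bits determines the output. Algorithm 1 builds $Y$ from a bounded number of matrix products and scalar square roots, which can be done to the required precision in NC. Rounding $Y$ is harmless because $\mathcal D_T$ is nonexpansive. □

### 3.3 Dependence on the ratio of the thresholds

The factor $\kappa$ in Theorem 2 does not depend on $p$. We use this to simulate a three-term equation whose solution spreads over about $1/\delta$ levels of a tree.

**Theorem 3** *There are absolute constants $c_0,\rho_0>0$ with the following property. For every $\rho\ge\rho_0$ and every $M$, there is a matrix $Y$, with singular values in $[1/2,2\rho]$, such that any $M$-bounded program whose output satisfies*

$$\|F-\mathcal D_T(Y)\|_F\le\rho^{-4}\|Y\|_F$$

*has at least $c_0\rho^{1/10}$ operations.*

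*Proof.* Put $\delta=\rho^{-1/10}$, $\gamma=C_1\delta$, $\theta=1-\gamma$ and $t=\frac12\sqrt{1-\theta^2}$. Here $C_1$ is a large absolute constant, and $\rho_0$ is chosen afterwards.

Let $\mathbb F$ be the free group on $u_0,u_1,u_2$. It is residually finite, so it has finite quotients that are injective on larger and larger balls. All $o(1)$ terms refer to such a sequence, with $\rho$ and $M$ fixed. Take a quotient of order $m$, and let $U_j$ be the $m\times m$ matrix of left translation by $u_j$.

*The input.* The map

$$\mathcal U[X_1\ \ X_2]=\tfrac1{\sqrt2}\big[U_1(X_1+X_2)U_1^T\ \ \ U_2(X_1-X_2)U_2^T\big]$$

is a Frobenius isometry. Consider the equation

$$\mathcal A(X):=X-\theta\,\mathcal U(X)=D:=t[U_0\ \ 0].$$

Regard $X$ as the top half of a square matrix. Then the equation has the form in Theorem 2, with $r=3$ and $p=2m$. Let $Y$ be the resulting input for $C=0$. Its $m\times m$ blocks are polynomials of bounded degree in the $U_j,U_j^T$. Since $\|Y-TW_0\|_2=O(\delta^2)$, its singular values lie in $[1/2,2\rho]$.

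*The solution.* Fix $\ell$ with $\theta^{\ell+1}\le\delta$, and put $X^*=\sum_{j=0}^\ell\theta^j\mathcal U^j(D)$. Then $\|\mathcal A(X^*)-D\|_F\le\delta\sqrt m$. Let $w$ range over the words of length at most $\ell$ in $u_1,u_2$, without inverses. The two blocks of $X^*$ are combinations of the translations by $wu_0w^{-1}$. Each $w$ occurs in exactly one block, with coefficient

$$a_w=\pm t(\theta/\sqrt2)^{|w|},\qquad\text{so that}\quad\sum_wa_w^2\le\tfrac14.$$

The elements $wu_0w^{-1}$ freely generate a subgroup of $\mathbb F$. A combination of translations by free generators has norm at most twice the Euclidean norm of its coefficients [1]. So the expression for $X^*$ has norm at most $1$ on $\ell^2(\mathbb F)$.

On the finite quotients, $\|X^*\|_2$ is uniformly bounded, and each normalized moment of $X^*X^{*T}$ eventually equals its value on $\mathbb F$. Hence $X^*$ is within Frobenius distance $o(\sqrt m)$ of the unit ball. Theorem 2 now gives $\|\mathcal A(\hat X)-D\|_F=O(\delta\sqrt m)$. Since $\|\mathcal A^{-1}\|\le1/\gamma$, a large $C_1$ ensures $\|\hat X-X^*\|_F\le\sqrt m/20$.

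*The program.* Suppose that along the sequence there are programs as in the statement, with at most $b\le\rho$ operations. Replace every inversion by $A\mapsto(A^TA+\xi I)^{-1}A^T$. By $M$-boundedness, some $\xi>0$ depending only on $M$ and $\rho$ changes the output by at most $\rho^{-4}$ in the 2-norm.

Use this output in place of $\mathcal D_T(Y)$ in Algorithm 1, and call the result $\tilde X$. Steps 4 and 5 amplify errors by at most $\delta^{-5}/\eta=\rho^{2.2}$, and $\|Y\|_F=O(\rho\sqrt m)$. For large $\rho_0$ we therefore have

$$\|\tilde X-X^*\|_F\le\sqrt m/10.\tag{10}$$

The matrix $\tilde X_1+\tilde X_2$ commutes with right translations, so it is a combination of left translations. Let $\Xi_{w,w'}$ be its coefficient at $wu_0w'^{-1}$. These group elements are eventually distinct in the quotient, and (10) gives

$$\|\Xi-\operatorname{diag}(a_w)\|_F\le\sqrt2/10.\tag{11}$$

*The rank bound.* The modified program can also be run on $\ell^2(\mathbb F)$. By the Weierstrass theorem, its output is approximated to any given accuracy, for all orthogonal $U_j$, by a polynomial whose degree does not depend on the quotient. Thus the matrix $\Xi'$ obtained on $\ell^2(\mathbb F)$ satisfies $\|\Xi'-\Xi\|_F=o(1)$.

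On $\ell^2(\mathbb F)$, let $\Pi$ project onto the reduced words ending in $u_0$, and repeat it in every block. Then $c(U_0)=1$ and $c(U_1)=c(U_2)=0$, so $c(Y)=O(1)$. Each modified operation at most triples the coupling rank. Hence $c(\tilde X_1+\tilde X_2)=O(3^b)$. Now

$$\Xi'_{w,w'}=\langle(\tilde X_1+\tilde X_2)e_{w'},e_{wu_0}\rangle,\qquad \Pi e_{w'}=0,\qquad \Pi e_{wu_0}=e_{wu_0}.$$

It follows that $\operatorname{rank}\Xi'=O(3^b)$.

Let $j=\lfloor1/(4\gamma)\rfloor$, so that $\theta^{2j}\ge1/2$. There are $2^j-1$ words shorter than $j$. By the Eckart–Young theorem, any matrix of rank less than $2^j$ is at Frobenius distance at least

$$\tfrac12\big(\theta^{2j}-\theta^{2\ell+2}\big)^{1/2}\ge\tfrac14$$

from $\operatorname{diag}(a_w)$. So (11) forces $2^j=O(3^b)$ for all sufficiently late quotients. This gives $b\ge c_0\rho^{1/10}$. □

By Lemma 3, an $e^\rho$-bounded program that also uses exact SVTs needs $\Omega(\rho^{1/10}/\log\rho)$ steps for relative error $\rho^{-4}/2$. Within this class, no splitting or preconditioning reduces the dependence on $\rho$ to a power of $\log\rho$.

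## 4 Conclusion and Discussion

The quadratic convergence found by Cai and Osher depends on the threshold being a single number. Any second threshold limits dimension-independent iterations to linear convergence. Two widely separated thresholds make one proximal step as hard as semidefinite programming. For regression, the convex nuclear norm problem thus has no SVD formula, although the nonconvex problem that it relaxes has one.

Theorems 1 and 3 are worst-case statements in which the dimension grows. They do not exclude superlinear methods whose number of matrix operations per step increases with $n$, such as Newton's method on all $n^2$ unknowns. The dimension in Theorem 1 is polynomial in $1/\epsilon$, but that in Theorem 3 can be very large. We have also not determined the optimal power of $\rho$, which lies between $1/10$ and $1$. Encoding (8) with fewer blocks would raise the lower bound.

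## References

[1] C. A. Akemann and P. A. Ostrand, *Computing norms in group C\*-algebras*, Amer. J. Math., 98 (1976).

[2] A. Alfonsi and B. Jourdain, *Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case*, arXiv:2506.23981 (2025).

[3] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988).

[4] S. Becker, *Singular value soft-thresholding via the polar decomposition*, arXiv:2607.22484 (2026). A recent SVD-free method for one threshold, related to [8].

[5] P. Benner and T. Breiten, *Low rank methods for a class of generalized Lyapunov equations and related issues*, Numer. Math., 124 (2013).

[6] R. Byers and H. Xu, *A new scaling for Newton's iteration for the polar decomposition and its backward stability*, SIAM J. Matrix Anal. Appl., 30 (2008).

[7] J.-F. Cai, E. J. Candès, and Z. Shen, *A singular value thresholding algorithm for matrix completion*, SIAM J. Optim., 20 (2010).

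[8] J.-F. Cai and S. Osher, *Fast singular value thresholding without singular value decomposition*, Methods Appl. Anal., 20 (2013).

[9] K. Chen, H. Dong, and K.-S. Chan, *Reduced rank regression via adaptive nuclear norm penalization*, Biometrika, 100 (2013); arXiv:1201.0381.

[10] S. Deng, X. Li, and Y. Zhang, *Exact low-dimensional reformulations for regularized spectral approximation*, arXiv:2608.27052 (2026).

[11] D. Dobkin, R. J. Lipton, and S. Reiss, *Linear programming is log-space hard for P*, Inform. Process. Lett., 8 (1979).

[12] G. Duchamp and C. Reutenauer, *Un critère de rationalité provenant de la géométrie non commutative*, Invent. Math., 128 (1997).

[13] I. M. Gelfand and V. A. Ponomarev, *Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space*, Funct. Anal. Appl., 3 (1969).

[14] T. Kailath, S.-Y. Kung, and M. Morf, *Displacement ranks of matrices and linear equations*, J. Math. Anal. Appl., 68 (1979).

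[15] T. Kato, *Continuity of the map $S\mapsto|S|$ for linear operators*, Proc. Japan Acad., 49 (1973).

[16] Y. Nakatsukasa and R. W. Freund, *Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions*, SIAM Rev., 58 (2016).

[17] Y. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013).

[18] H. Osada, *The Galois groups of the polynomials $X^n+aX^l+b$*, J. Number Theory, 25 (1987).

[19] R. Salakhutdinov and N. Srebro, *Collaborative filtering in a non-uniform world: learning with the weighted trace norm*, Advances in Neural Information Processing Systems, 23 (2010).

[20] J.-P. Serre, *Topics in Galois Theory*, Jones and Bartlett, 1992.

[21] K. Shu, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913 (2026).

[22] M. Yuan, A. Ekici, Z. Lu, and R. Monteiro, *Dimension reduction and coefficient estimation in multivariate linear regression*, J. R. Stat. Soc. Ser. B, 69 (2007).
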